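\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Polyhedral differential games with minimal cost:\\ an exact description of the sections of the value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differential games with minimal cost that have simple motions $\dot z=u+v$, finitely many rational controls and a rational piecewise linear payoff. We prove that a function on a box is a section of the value of such a game, in some dimension, if and only if it is Lipschitz continuous and a cellular automaton, in some dimension, computes it with accuracy $O(1/m)$ in $O(m)$ steps. We also prove that this class contains the value of every nonlinear game with minimal cost and finitely many controls whose data belong to the class, and of every finite state Markov game with one-side stopping whose Hamiltonians and stopping costs belong to it. Hence these values are reproduced exactly by games with simple motions. Finally, the limits of the sections as the horizon tends to infinity are precisely the upper semicomputable Lipschitz functions.

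\medskip\noindent\textbf{MSC:} 49N70, 49L25, 91A23, 91A15, 68Q80.
\end{abstract}

\section{Introduction}

A player who steers a deterministic system and may stop it at the price $g$ pays, in effect, the least value of $g$ along the trajectory. Thus the deterministic counterpart of a Markov game with one-side stopping is a differential game with minimal cost~\cite{Barron,Subbotin}. Averboukh~\cite{Av22} showed that a finite state Markov game with one-side stopping has a value, which solves the Zachrisson equation with unilateral constraints. Guo and Zheng~\cite{GuoZheng} extended this to unbounded rates. The purpose of these Markov games is to approximate differential games with minimal cost~\cite{Av21}, and the approximating game grows as the error decreases. Here we ask which functions can be obtained \emph{exactly} from a single game with a finite description.

We deal with the system
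\begin{equation}\label{dyn}
\dot z=f(z,u,v),\qquad z\in\R^n,\quad u\in U,\quad v\in V,
\end{equation}
where $U$ and $V$ are finite. The first player chooses $u$ and minimizes the payoff
\begin{equation}\label{payoff}
\min_{t\in[0,T]}g(z(t)),
\end{equation}
and the second player chooses $v$ and maximizes it. We call the game \emph{polyhedral} if $U,V\subset\mathbb{Q}^n$, $f=u+v$, and $g$ is piecewise linear with rational coefficients.

For simple motions in the plane with homogeneous piecewise linear data and a terminal payoff, the value is piecewise linear and is found by a finite algorithm, see~\cite{Subbotin,Shagalova09,Shagalova18}. At the other extreme, when the dynamics and the terminal payoff are arbitrary, the set of value functions was described in~\cite{Av08}. Undecidability results for differential games were obtained in~\cite{IKP}. It is also known that systems with piecewise constant right-hand sides simulate Turing machines~\cite{AMP}. That simulation uses a discontinuous dependence of the velocity on the state, whereas in a polyhedral game the available velocities do not depend on the state at all.

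We give a necessary and sufficient condition for a function to be a section of the value of a polyhedral game: it must be Lipschitz continuous and computable by a cellular automaton in time proportional to the inverse accuracy. We then show that the same class of functions is preserved when one passes from the data of game \eqref{dyn}, \eqref{payoff} to its value. Consequently, for such data, the nonlinearity and the state dependence of the game can be removed without any error by adding coordinates. The same holds for the Markov games of~\cite{Av22} with data in this class, which reverses the direction of~\cite{Av21}. Our treatment of nonlinear games uses a number of rounds proportional to the inverse accuracy, so it needs the time bound in the characterization to be exact up to a constant factor. Descriptions of dynamical objects in terms of computation have been found in other areas; our models were~\cite{HM} and~\cite{BGP}.

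The proof rests on three devices. First, the player who can stop the game tells his opponent which velocities are permitted, and the opponent may protest against an unjustified refusal. This creates a dependence on the state. Second, the threat of a single check keeps real registers close to a lattice, so errors do not accumulate. Third, the position of a nonlinear system is stored on several time scales, so that one step of the game costs a bounded amount of work on average. We borrow alternating machines, the backward check of a computation and the bisection argument from~\cite{CKS}. Runs with relaxed tests appear in~\cite{Puri}. Keeping rarely changed data far from the head of a machine goes back to~\cite{HS}.

Section~\ref{s:prelim} contains the definitions and Section~\ref{s:main} the statements. In Section~\ref{s:counter} we pass from cellular automata to counter games, and in Section~\ref{s:upper} we use these to compute value functions. Sections~\ref{s:program} and~\ref{s:game} go in the opposite direction: a counter game is turned into a program that tolerates errors, and the program into a polyhedral game.

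\section{Preliminaries}\label{s:prelim}

Norms and distances refer to the maximum norm. A \emph{box} is a product of compact intervals with integer endpoints. A \emph{polyhedron} is a nonempty intersection of finitely many closed rational half-spaces, and a \emph{polytope} is a bounded polyhedron. A \emph{piecewise linear} function is obtained from rational affine functions by finitely many minima and maxima. By linear programming duality, the distance to a polyhedron is piecewise linear. Constants in $O(\cdot)$ depend only on the function, game or machine under consideration.

We assume that $f$ is bounded and Lipschitz continuous in $z$ and that $g$ is Lipschitz continuous. Let $\Val(T,z)$ be the viscosity solution of
\begin{equation}\label{HJ}
\partial_T\Val=\min\{0,H(z,\nabla\Val)\},\qquad \Val(0,\cdot)=g,
\end{equation}
where $H(z,\xi)\triangleq\min_u\max_v \xi\cdot f(z,u,v)$. Under the Isaacs condition, and in particular for polyhedral games, $\Val$ is the value of game \eqref{dyn}, \eqref{payoff}, see~\cite{Barron,MBT}. It is nonincreasing in $T$.

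Let $W_1,\dots,W_r$ be polytopes with support functions $h_1,\dots,h_r$. Since $\min_i h_i=\sum_i h_i-\max_i\sum_{j\ne i}h_j$, there are finite sets $P$, $Q$ of rational vectors such that
\begin{equation}\label{split}
\min_i\max_{w\in W_i}\xi\cdot w=\min_{a\in P}\xi\cdot a+\max_{b\in Q}\xi\cdot b\quad\text{for all }\xi.
\end{equation}
These vectors are integer if the vertices of all $W_i$ are. Thus the polytopes $W_i$ and a piecewise linear $g$ define a polyhedral game.

With these data we associate the \emph{step game}. It has $N$ steps of length $h=T/N$. At each step the first player names $i$, then the second player chooses $w\in W_i$, and $z$ is replaced by $z+hw$. The payoff is the least value of $g$ at the $N+1$ positions. The values $V_s$ of the games with $s$ steps of length $h$ are nonincreasing in $s$, and so
\[V_{s+1}(z)=\min\Bigl\{V_s(z),\ \min_i\max_{w\in W_i}V_s(z+hw)\Bigr\},\qquad V_0=g.\]
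This is a monotone, stable and consistent scheme for \eqref{HJ}. By~\cite{BS},
\begin{equation}\label{limit}
V_N(z)\to\Val(T,z)\quad\text{as }N\to\infty.
\end{equation}
Here and below $g$ may be truncated outside a large ball, because the velocities are bounded.

\begin{definition}
A \emph{cellular automaton} of dimension $D$ assigns a letter of a finite alphabet to each cell $a\in\Z^D$ at each time $t=0,1,\dots$. The letter at time $0$ depends only on the signs of the coordinates of $a$. The letter at time $t+1$ is a fixed function of the letters at time $t$ in the cells within distance $1$ of $a$. Some letters are declared \emph{marked}.
\end{definition}

Let $K\subset\R^d$ be a box, $F:K\to\R$ and $C>0$. Among the integer tuples $(m,j,l)$ with $m\ge1$ and $j/m\in K$ we single out the sets
\begin{equation}\label{sets}
A_1\triangleq\{l\ge mF(j/m)+C\},\qquad A_2\triangleq\{l\le mF(j/m)-C\}.
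\end{equation}

\begin{definition}\label{d:class}
The function $F$ belongs to the class $\LL$ if it is Lipschitz continuous and there are a constant $C$ and a cellular automaton of some dimension $D\ge d+2$ with the following property. The cell $(m,j,l,0,\dots,0)$ shows a marked letter at some time $t\le C(m+|l|)$ if $(m,j,l)\in A_1$, and never shows one if $(m,j,l)\in A_2$.
\end{definition}

In other words, the automaton draws the dilations of the epigraph of $F$ at linear speed and with a bounded error. A function on an unbounded domain is said to belong to $\LL$ if its restrictions to boxes do. By Lemma~\ref{l:equiv} below, $\LL$ contains every Lipschitz function that can be evaluated to $k$ binary digits in time polynomial in $k$.

\begin{definition}
A function $F:K\to\R$ is \emph{upper semicomputable} if the set of rational pairs $(x,c)\in K\times\R$ with $F(x)<c$ is recursively enumerable.
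\end{definition}

\section{Main results}\label{s:main}

Below $K\subset\R^d$ is a box, and we write $z=(x,y)$ with $x\in\R^d$.

\begin{theorem}\label{t:finite}
For a function $F:K\to\R$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are a polyhedral game and a rational vector $y_0$ such that $\Val(1,x,y_0)=F(x)$ for all $x\in K$.
\item $F\in\LL$.
\end{enumerate}
In this case the game can be chosen so that $\Val(T,x,y_0)=F(x)$ for all $T\ge1$ and $x\in K$.
\end{theorem}

To state the next theorem we recall the result of~\cite{Av22}. Consider a Markov game with one-side stopping on $[0,1]$ with a finite state space $\mathcal S$, compact control sets, continuous rates $Q_{ij}$ and running cost $r$, and a stopping cost $g(t,i)$ that is Lipschitz continuous in $t$. Put
\[H_i(t,w)\triangleq\min_u\max_v\Bigl[\sum_{j\in\mathcal S}Q_{ij}(t,u,v)w_j+r(t,i,u,v)\Bigr],\]
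and assume that the minimum and the maximum commute. Then the game has a value $\varphi(t,i)$. It is absolutely continuous in $t$ and satisfies
\begin{equation}\label{Z}
\varphi(1,i)=g(1,i),\qquad\varphi\le g,\qquad \dot\varphi(t,i)+H_i(t,\varphi(t))\ge0\ \text{ a.e.},
\end{equation}
with equality in the last relation a.e.\ on the set where $\varphi(t,i)<g(t,i)$.

\begin{theorem}\label{t:closed}
\begin{enumerate}[label=(\alph*)]
\item Let $U$ and $V$ be finite, and let $g$ and the components of all $f(\cdot,u,v)$ belong to $\LL$. Then $\Val$, as a function of $(T,z)$, belongs to $\LL$.
\item Let all $H_i$ and $g(\cdot,i)$ in the above Markov game belong to $\LL$. Then $\varphi(\cdot,i)\in\LL$ for every $i$.
\end{enumerate}
\end{theorem}

Part (b) applies, for instance, to the mixed extension of a game with finitely many actions whose rates and costs are Lipschitz continuous and computable in polynomial time. Indeed, the value of a matrix game is Lipschitz continuous in the entries and is computable in polynomial time.

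\begin{corollary}
Under the assumptions of Theorem~\ref{t:closed}, the restriction of $\Val$ to any box, and likewise each function $\varphi(\cdot,i)$, coincides with a section of the value of a polyhedral game.
\end{corollary}

\begin{theorem}\label{t:infinite}
For a function $F:K\to\R$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are a polyhedral game and a rational vector $y_0$ such that $\lim_{T\to\infty}\Val(T,x,y_0)=F(x)$ for all $x\in K$.
\item $F$ is Lipschitz continuous and upper semicomputable.
\end{enumerate}
\end{theorem}

The dimension of the polyhedral game depends on $F$, and we do not try to make it small. Theorem~\ref{t:closed} is proved in Section~\ref{s:upper}. The proofs of Theorems~\ref{t:finite} and~\ref{t:infinite} are completed at the end of Section~\ref{s:game}.

\section{Counter games}\label{s:counter}

A \emph{counter game} is a finite flowchart that acts on finitely many integer counters. An instruction does one of the following:
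\begin{itemize}
\item it adds $1$ or $-1$ to a counter;
\item it branches according to whether a counter is nonnegative;
\item it lets a specified player choose the next instruction from a finite list;
\item it declares a specified player the winner.
\end{itemize}
The input $a\in\Z^r$ is placed in the first $r$ counters, and the other counters start at zero. The game \emph{separates} two sets $A_1,A_2\subset\Z^r$ if, for $i=1,2$ and $a\in A_i$, the $i$-th player can force a win in $O(1+|a|)$ steps. By adding a counter of steps we may assume that all plays, on all inputs, end in $O(1+|a|)$ steps. Such a game is called \emph{clocked}.

Note that copying a number $p$, adding it to another counter, and multiplying or dividing it by a constant take $O(1+|p|)$ steps. Repeated halving produces all binary digits of $p$ in $O(1+|p|)$ steps.

\begin{lemma}\label{l:equiv}
A Lipschitz function $F$ belongs to $\LL$ if and only if, for some $C$, a counter game separates the sets \eqref{sets}. This is so whenever a one-tape Turing machine, given $m$ and $j$ in binary, finds $mF(j/m)$ with a bounded error in $O(m)$ steps.
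\end{lemma}

\begin{proof}
Given a counter game, let the letter in the cell $a$ at time $t$ consist of the signs of the coordinates of $a$ and of a set of instructions. This set contains the instructions from which the first player, with counters $a$, can force a win within $t$ steps. Backward induction shows that this is a cellular automaton. We mark the letters whose set contains the initial instruction.

Conversely, let an automaton be given. The first player chooses a time $t\le C(m+|l|)$ and a marked letter, and claims that the cell $(m,j,l,0,\dots,0)$ shows this letter at time $t$. While $t>0$, he names letters for the neighboring cells at time $t-1$ that produce the claimed letter, and the second player selects one of them as the new claim. At $t=0$ the claim is checked from the signs of the counters. A true claim can be supported by true claims, whereas every support of a false claim contains a false one. Each round takes $O(1)$ steps, so this game separates $A_1$ and $A_2$.

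For the last statement, let the Turing machine also compare its result with $l$ and leave the answer in its initial cell. Its configurations evolve by a local rule, and we apply the same argument. The final claim now concerns one symbol of the binary input, which is found in $O(m+|l|)$ steps.
\end{proof}

We regard an alternating Turing machine as a game in which the first player moves at universal states and the second at existential states. Our machines have one tape with cells $0,1,2,\dots$, divided into finitely many tracks, and receive their input in binary. A machine may make \emph{queries}: it may ask who wins one of finitely many fixed clocked counter games on an input written on its tape. Given $\gamma>0$, a step made with the head in the cell $b$ has \emph{weight} $2^{\gamma b}$.

\begin{lemma}\label{l:tape}
Suppose that there are a machine and $\gamma>0$ such that, for $i=1,2$ and $a\in A_i$, the $i$-th player can force a win with total weight $O(1+|a|)$ and with queries of norm $O(1+|a|)$. Then a counter game separates $A_1$ and $A_2$.
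\end{lemma}

\begin{proof}
Put $M=1+|a|$. After decreasing $\gamma$, we have $2^{\gamma b}=O(M)$ for the cells occupied by the input as well as for all visited cells. Identify the tape alphabet with $\{0,\dots,\sigma-1\}$, where $0$ is the blank, and choose $D$ with $\sigma^{1/D}\le2^{\gamma/2}$. We store the symbol of the cell $b$ as the digit number $\lfloor b/D\rfloor$, in base $\sigma$, of the counter number $b\bmod D$. These $D$ counters are $O(M^{1/2})$, and loading the input takes $O(M)$ steps.

If the head is in the cell $b$, then the flowchart remembers $b\bmod D$, and one more counter holds $p=\sigma^{\lfloor b/D\rfloor}\le 2^{\gamma b}$. Moving the head takes $O(p)$ steps. So does replacing a known symbol, since this adds a bounded multiple of $p$ to a counter.

To read a symbol, the second player names it. The first player either agrees or disputes it. In a dispute the digit is computed by division in $O(M^{1/2})$ steps, and the play ends with a win for whoever was right.

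Queries are treated in the same way. In a dispute the $O(\log(1+M))$ digits of the query are extracted and the query is put into fresh counters. Then the corresponding counter game is played, with the roles exchanged if the second player has claimed that its winner is the first. This takes $O(M)$ steps.

A true statement survives a dispute and a false one does not. Hence the winner of the machine wins the counter game: the second player by telling the truth, the first by disputing the earliest lie. A play contains at most one dispute, so its length is $O(M)$ plus a constant times the total weight.
\end{proof}

Call a computation \emph{short} if it uses $O(\log(1+M))$ cells and a number of steps polynomial in $\log(1+M)$. For small $\gamma$, its weight is $O(M)$. If $F\in\LL$, then a binary search in $l$ is a short deterministic computation with queries of norm $O(m)$ that finds an integer equal to $mF(j/m)+O(1)$.

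\section{Computation of value functions}\label{s:upper}

We first show that, for separated dynamics, the natural discrete game is accurate to first order. Let $B(z)$ be a bounded Lipschitz matrix function, and let $P$, $Q$ be finite sets of vectors. Let $\psi(T,z)$ be the value of the game
\begin{equation}\label{sep}
\dot z=B(z)(a+b),\qquad a\in P,\quad b\in Q,
\end{equation}
with the terminal payoff $g(z(T))$. By~\cite{ES}, $\psi$ is the viscosity solution of the Isaacs equation. Moreover, for each $\eta>0$, either player has a nonanticipative strategy that guarantees $\psi$ up to $\eta$ against all measurable controls of the opponent.

\begin{lemma}\label{l:order}
Let $h\le1$ and $|\widetilde B-B|\le Ch$. Consider the game with $N$ rounds
\[z_{t+1}=z_t+h\widetilde B(z_t)(a_t+b_t),\]
in which $a_t\in P$ is chosen before $b_t\in Q$ and the payoff is $g(z_N)$. Its value differs from $\psi(Nh,z_0)$ by at most $C'e^{C'Nh}h$, where $C'$ does not depend on $N$, $h$ and $z_0$.
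\end{lemma}

\begin{proof}
Let $z$ and $\tilde z$ solve \eqref{sep} with the same initial point. Let $w$ and $\tilde w$ be the integrals from $0$ of the corresponding sums $a+b$. Since $B(\tilde z(\cdot))$ is Lipschitz continuous, integration by parts gives
\[\Bigl|\int_0^sB(\tilde z)\,d(w-\tilde w)\Bigr|=O\bigl((1+s)\sup|w-\tilde w|\bigr).\]
By Gronwall's inequality, on $[0,T]$ we have
\begin{equation}\label{stab}
\sup|z-\tilde z|\le C''e^{C''T}\sup|w-\tilde w|.
\end{equation}

The first player applies his $\eta$-optimal strategy to the delayed control $\tilde b$, which equals $b_{t-1}$ on $[th,(t+1)h)$, with $b_{-1}$ arbitrary. In round $t$ he therefore knows the response $\tilde a$ on $[0,(t+1)h]$. The \emph{deficit} of $a\in P$ is the time that $\tilde a$ spends at $a$ on this interval, minus $h$ times the number of rounds in which $a$ has been played. He plays an element with the largest deficit. Before this choice the deficits sum to $h$. After it they sum to zero and, by induction, all exceed $-h$. Hence they are $O(h)$.

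Thus the integral of $\tilde a+\tilde b$ and that of the step function $a_t+b_t$ differ by $O(h)$ at all times. Estimate \eqref{stab} and the usual error bound for Euler's method show that $g(z_N)\le\psi+\eta+C'e^{C'Nh}h$. The second player argues in the same way, and $\eta$ is arbitrary.
\end{proof}

For accuracy $O(1/m)$ we need $O(m)$ rounds, and the position must be stored with $O(\log m)$ digits. Rewriting all of them in each round would be too expensive. The next proof avoids this.

\begin{proof}[Proof of Theorem~\ref{t:closed}(a)]
Let $B(z)$ have the columns $f(z,u,v)$. Apply \eqref{split} to the function $q\mapsto\min\{0,\min_u\max_vq_{uv}\}$. We obtain finite sets $P$, $Q$ of integer vectors for which \eqref{HJ} is the Isaacs equation of game \eqref{sep}. Hence $\Val=\psi$.

Fix a box of pairs $(T,z)$. An input is a tuple $(m,N,j,l)$ with $T=N/m$ and $z=j/m$. We may assume that $m$ is large and $|l|=O(m)$, since otherwise the sign of $l$ decides, once $C$ in \eqref{sets} is large enough. All trajectories below stay in a fixed box. By the remark after Lemma~\ref{l:tape}, short computations with queries give integer approximations
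\[B_m(X)=mB(X/m^2)+O(1),\qquad g_m(X)=mg(X/m^2)+O(1)\]
for integer vectors $X$ with $X/m^2$ in that box. To get them, one first rounds $X/m$ to an integer vector. Consider the game
\begin{equation}\label{X}
X_0=mj,\qquad X_{t+1}=X_t+B_m(X_t)(a_t+b_t),
\end{equation}
which the second player wins if and only if $g_m(X_N)\ge l$. By Lemma~\ref{l:order} with $h=1/m$ and $z_t=X_t/m^2$, the $i$-th player wins it on $A_i$ if $C$ is large. It remains to play this game on a machine with total weight $O(m)$.

For $s\le t$ put $w_{s,t}=\sum_{s\le r<t}(a_r+b_r)$ and write
\begin{equation}\label{record}
X_t=X_s+B_m(X_s)w_{s,t}+e_{s,t}.
\end{equation}
For $r\ge s$ we have $|X_r-X_s|=O(m(r-s))$. Since $B$ is Lipschitz continuous, this gives $|B_m(X_r)-B_m(X_s)|=O(1+r-s)$. Therefore the integer vectors in \eqref{record} satisfy
\begin{equation}\label{growth}
|w_{s,t}|=O(t-s),\qquad|e_{s,t}|=O((t-s)^2),
\end{equation}
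with constants independent of $m$.

Put $N_{-1}=1$ and $N_i=2^{2^i}$ for $i\ge0$. Let $I\ge0$ be the least index with $N_I>N$, so that $2^I=O(\log m)$. At time $t\le N$ let $t_i$ be the largest multiple of $N_i$ not exceeding $t$. Then $t_{-1}=t$ and $t_I=0$. The \emph{record} number $i$, where $0\le i\le I$, is the pair $(w_{t_i,t_{i-1}},e_{t_i,t_{i-1}})$.

By \eqref{growth}, record $i$ fits into a field of $O(2^i)$ cells. We place these fields on one track in increasing order, so that fields $0,\dots,i$ lie in the first $C_12^i$ cells. Other tracks hold the input and the binary expansion of $t$, with the least significant digit in the cell $0$. A short computation sets up the fields. From the records, a short computation recovers $X_t$ by $I+1$ applications of \eqref{record}. Given $a_t$ and $b_t$, it also finds the records for time $t+1$.

A round begins and ends with the head in the cell $0$, and goes as follows.
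\begin{enumerate}
\item The second player states whether $t=N$. The first player may dispute this. If it is agreed that $t=N$, the machine computes $g_m(X_N)$ and declares the winner.
\item Otherwise the players choose $a_t$ and $b_t$. The machine finds the largest $i$ such that $N_{i-1}$ divides $t+1$. Only the records $0,\dots,i$ can change.
\item The second player writes new values of these records on a spare track. The first player may dispute them. If he does not, they are copied into the fields and $t$ is increased.
\end{enumerate}
A dispute is settled by a short computation and ends the play. The winner of \eqref{X} wins this game, by telling the truth or by disputing the earliest lie.

An undisputed round with index $i$ uses $O(2^i)$ cells and a number of steps polynomial in $2^i$. For $i\ge1$ we have $N_{i-1}^{1/2}=2^{2^i/4}$. Hence, for small $\gamma$, the weight of the round is $O(N_{i-1}^{1/2})$. There are at most $N/N_{i-1}$ such rounds. The total weight is therefore
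\[O(m)+O\Bigl(N\sum_{i\ge0}N_{i-1}^{-1/2}\Bigr)=O(m).\]
The function $\Val$ is Lipschitz continuous on the box, and Lemmas~\ref{l:tape} and~\ref{l:equiv} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:closed}(b)]
By \eqref{Z}, the function $\varphi(t,i)+\int_0^tH_i(s,\varphi(s))\,ds$ is nondecreasing, and it is constant on each interval where $\varphi(t,i)<g(t,i)$. Thus
\[\varphi(t,i)=\min_{\tau\in[t,1]}\Bigl[g(\tau,i)+\int_t^\tau H_i(s,\varphi(s))\,ds\Bigr].\]
In particular, $\varphi$ is Lipschitz continuous. Let $h=1/m$, and fix a box that contains the range of $\varphi$ in its interior. Short computations give approximations $\tilde g$, $\widetilde H$ with values in $h\Z$ and error $O(h)$. Define vectors $Y_s$ with coordinates in $h^2\Z$ by
\[Y_{m,i}=\tilde g(1,i),\qquad Y_{s,i}=\min\bigl\{\tilde g(sh,i),\ Y_{s+1,i}+h\widetilde H_i(sh,Y_{s+1})\bigr\}.\]
Then
\[Y_{s,i}=\min_{s\le r\le m}\Bigl[\tilde g(rh,i)+h\sum_{s\le p<r}\widetilde H_i(ph,Y_{p+1})\Bigr].\]
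Hence the errors $E_s=|Y_s-\varphi(sh)|$ satisfy $E_s\le Ch+Ch\sum_{p>s}E_p$. For large $m$, backward induction shows that $E_s=O(h)$ and that $Y_s$ stays in the box.

On the input $(m,j,l)$ the second player names a vector whose $i$-th coordinate is at least $l/m$, and claims that the recursion leads to it from $Y_m$ in $m-j$ steps. He then names the vector at the middle time, and the first player selects one of the two halves. All named vectors must lie in the box. After $O(\log m)$ repetitions at most one step remains, and it is checked directly. The second player wins exactly when $Y_{j,i}\ge l/m$. All plays are short, so Lemmas~\ref{l:tape} and~\ref{l:equiv} apply.
\end{proof}

\section{Programs that tolerate errors}\label{s:program}

A \emph{program} is a finite flowchart with finitely many real registers, initially zero, and with parameters $x\in\R^d$, $c\in\R$, $\mu>0$ that it cannot change. Its instructions are of four kinds:
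\begin{itemize}
\item an assignment $r:=\ell$, where $\ell$ is a rational affine function of the registers and parameters;
\item a test of finitely many nonstrict rational affine inequalities that define a polyhedron; if the test fails, the second player loses;
\item a choice between two continuations, made by a specified player;
\item a declaration of the winner.
\end{itemize}
In an \emph{$\eps$-run} the second player may alter the result of each assignment by at most $\eps$, and a test is passed if each inequality is violated by at most $\eps$. Every executed instruction contributes $\mu$ to the \emph{duration} of the run, and an assignment contributes $|\ell-r|$ in addition.

Let $F$ be Lipschitz continuous on $K$. Fix integers $c_-\le\min F$ and $c_+>\max F$.

\begin{definition}\label{d:verify}
A program \emph{verifies} $F$ with bounds $\Theta_1,\Theta_2,\dots$ if there is $C_0\ge1$ such that the following holds for all $x\in K$.
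\begin{enumerate}[label=(V\arabic*)]
\item\label{V1} If $c=F(x)$, then the second player has a strategy with which he never loses a $0$-run.
\item\label{V2} Let $k\ge1$, $\Delta=4^{-k}$, $F(x)+C_0\Delta\le c\le c_+$, $\Delta\le\mu\le2\Delta$ and $\eps\le\Delta/C_0$. Then the first player has a strategy that wins every $\eps$-run within duration $\Theta_k$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:program}
Every $F\in\LL$ is verified by a program with $\sup_k\Theta_k<\infty$. Every upper semicomputable Lipschitz function is verified by a program with finite bounds $\Theta_k$.
\end{proposition}

\begin{proof}
Let $F\in\LL$ have Lipschitz constant $\lambda$, and let a clocked counter game separate the sets \eqref{sets} with constant $C$. Fix an integer $\beta\ge C+\lambda$.

\emph{The program.} It sets $\delta:=1$ and repeats $\delta:=\delta/4$ as long as the first player wishes. In a $0$-run, $k$ repetitions give $\delta=1/m$ with $m=4^k$. A counter with value $\nu$ is represented by a register $y$ with value $\nu\delta$. It is changed by $y:=y\pm\delta$, and after each change the first player may demand an \emph{audit} of $y$. A branching is a choice of the second player between the tests $y\ge0$ and $y\le-\delta$. Choices and declarations are kept as they are.

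The input is loaded as follows. The register for $m$ is set to $1$. The register $y$ for $j_i$ is set to the left endpoint of the $i$-th side of $K$. Then the second player repeatedly chooses between two options: to test $y+\delta\le x_i$ and increase the counter, or to test $x_i\le y+\delta$ and leave the loop. The counter for $l$ is loaded in the same way from $c$, starting at $c_-$, and is then decreased $\beta$ times. Audits may be demanded during the loading too. After this the counter game is played.

An audit of $y$ ends the run and consists of three stages.
\begin{enumerate}
\item The second player chooses between $w:=y$ and $w:=-y$. He may then repeat, as often as he wishes, the test $w\ge1$ followed by $w:=w-1$.
\item The program sets $r:=1$ and $s:=1$.
\item The program tests $0\le w\le r$. The second player may now test $w=0$, and he wins if this test is passed. Alternatively, he tests $s\ge2\delta$ and chooses $b\in\{0,1,2,3\}$. Then the program executes
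\[r:=r/2,\qquad s:=s/4,\qquad w:=2w-br\]
and repeats this stage.
\end{enumerate}

\emph{Property \ref{V1}.} The second player loads $j=\lfloor mx\rfloor$ and $l=\lfloor mc\rfloor-\beta$. Then $l\le mF(j/m)+\lambda-\beta$, so the input lies in $A_2$, and he follows his winning strategy. In an audit we have $y\in4^{-k}\Z$. He passes to the fractional part of $|y|$ and names its digits $b_1,\dots,b_k$ in base $4$. After $i$ digits, $w$ is $2^i$ times the remainder. Hence $0\le w\le2^{-i}=r$, and $w=0$ when $i=k$.

\emph{The audit in an $\eps$-run.} Let the parameters be as in \ref{V2}, with $C_0\ge10$. The first player stops the first loop after $k$ repetitions, so $|\delta-\Delta|\le2\eps$. Put $m=1/\Delta$. Consider an audit of a register with $|y|=O(1)$. Stage 1 has $O(1)$ repetitions and produces
\[w_0=\pm y-(\text{an integer})+O(\eps).\]
After $i$ passes of stage 3 we have $|r-2^{-i}|\le2\eps$ and $|s-4^{-i}|\le2\eps$. The test $s\ge2\delta$ fails for $i=k$, so at most $k$ digits are chosen. Further, $|w_i-2w_{i-1}+b_i2^{-i}|\le7\eps$. Dividing by $2^i$ and summing, we get
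\[\Bigl|2^{-i}w_i-w_0+\sum_{p\le i}b_p4^{-p}\Bigr|\le7\eps.\]
Therefore the second player can win the audit only if
\begin{equation}\label{audit}
\dist(y,\Delta\Z)\le C_*\eps,
\end{equation}
where $C_*\ge1$ does not depend on $k$, $\eps$ or $C_0$. Because of the test $0\le w\le r$, the $i$-th pass has duration $O(2^{-i}+\mu)$. The whole audit has duration $O(1+k\mu)=O(1)$.

\emph{Property \ref{V2}.} Take $C_0\ge\max\{4(C_*+3),\ 2\lambda+2+\beta+C\}$. The first player maintains the inequality
\begin{equation}\label{inv}
|y-\nu\Delta|\le C_*\eps
\end{equation}
for each register $y$ and the counter value $\nu$ that it represents. It holds at the start and after the initial assignments. After a change of the counter, the left-hand side is at most $(C_*+3)\eps\le\Delta/4$, and so it equals $\dist(y,\Delta\Z)$. If \eqref{inv} fails, the first player demands an audit and wins it by \eqref{audit}.

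As long as \eqref{inv} holds, only the correct test can be passed at a branching. During the loading, $j_i$ can be increased only up to $mx_i+1/4$, and the loop can be left only if $j_i\ge mx_i-5/4$. Thus $j/m\in K$ and $|j-mx|\le2$. Similarly, $mc-2-\beta\le l\le mc_+$. It follows that
\[l\ge mF(x)+C_0-2-\beta\ge mF(j/m)+C.\]
The input lies in $A_1$, and the first player wins the counter game in $O(m)$ steps. All counters are $O(m)$, which justifies the assumption $|y|=O(1)$ above. The first loop and the initial assignments have duration $O(1)$, and each of the $O(m)$ operations with counters has duration $O(\mu)$. Hence $\Theta_k=O(1)$.

\emph{Upper semicomputable functions.} Counter machines are universal~\cite{Minsky}. So there is a counter game without choices that is won by the first player if $l>mF(j/m)$, and never ends otherwise. We let it begin by moving its input into separate working counters. Then the input counters remain $O(m)$.

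We use the above program with $C=1$ and one modification. The working counters are never audited and have their own unit $\delta'$. Before the loading, the program sets $\delta':=1$ and repeats $\delta':=\delta'+1$ as long as the first player wishes. Property \ref{V1} holds as before. For a given $k$, the loading in \ref{V2} can produce only finitely many inputs, and the game ends on each of them. Let $N\ge1$ bound the number of steps. The first player makes $\delta'>2(N+1)$. A working register then stays within $N\eps$ of the correct multiple of $\delta'$. Hence all branchings are correct, and he wins within a duration bounded in terms of $k$.
\end{proof}

\section{Construction of the polyhedral game}\label{s:game}

We first replace instructions by motions with constant velocities. A \emph{flow graph} is a finite directed graph with an initial vertex $q_0$. Each edge $e$ carries a polyhedron $G_e$ in the space of parameters and registers. Some vertices $q$ carry a \emph{flow}, that is, a polyhedron $K_q$ and two rational velocities $a_q(0)$, $a_q(1)$ that do not change the parameters.

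An \emph{$\eps$-path} starts at $q_0$ with zero registers. At a vertex $q$ with a flow, the point may move for some time with velocity $a_q(u_1)$, provided that it stays within $\eps$ of $K_q$ while moving. An edge $e$ may be passed when the point is within $\eps$ of $G_e$. The first player controls $u_1\in\{0,1\}$, and the second player makes all other decisions. The \emph{length} of a path is the total time of its flows plus $\mu$ times the number of its edges.

\begin{lemma}\label{l:graph}
For every program there are a flow graph and a constant $C_1\ge1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If the second player can avoid losing $0$-runs, then he can continue a $0$-path to infinite length against any piecewise constant $u_1$.
\item Let $C_1\eps\le\mu$, and let the first player be able to win all $C_1\eps$-runs within duration $\Theta$. Then he can keep the length of every $\eps$-path below $C_1(\Theta+\mu)$. For this it suffices to choose $u_1$ once for each visit to a vertex, on entering it.
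\item There are no loops, and any two vertices are joined by at most one edge, regardless of direction. The vertex $q_0$ has no flow. Some vertex $q_*$ has a flow with zero velocities whose polyhedron is the whole space.
\end{enumerate}
\end{lemma}

\begin{proof}
A test becomes an edge, and a choice of the second player becomes a fork. A win of the second player leads to $q_*$. A win of the first player leads to a vertex with no flow and no outgoing edge.

An assignment $r:=\ell$ in which $\ell$ does not involve $r$ becomes a fork to two vertices. They have the velocities $\dot r=\pm1$ and the polyhedra $\{\pm(r-\ell)\le0\}$, and each is left by an edge with the polyhedron $\{r=\ell\}$. On an $\eps$-path the flow lasts at most $|\ell-r|+O(\eps)$, and the result has error $O(\eps)$. Each register $r$ of the program is given a private copy $r^*$, and each assignment $r:=\ell$ of the program is performed as $r^*:=\ell$, $r:=r^*$. Between instructions $|r-r^*|=O(\eps)$, so these two flows last at most $2|\ell-r|+O(\eps)$ in total.

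A choice of the first player uses two new registers $s$, $s'$. They are set to zero and then follow the flow $\dot s=u_1$, $\dot s'=1$ with the polyhedron $\{s'\le\mu\}$. The two outgoing edges carry the polyhedra
\[\{s'=\mu,\ s\le\mu/2\}\quad\text{and}\quad\{s'=\mu,\ s\ge\mu/2\}.\]
On a $0$-path one of them can always be passed after time $\mu$, and the second player regards it as the choice of his opponent. On an $\eps$-path with constant $u_1$ we have $s=u_1\mu+O(\eps)$ at the exit. So, for large $C_1$, only the intended edge can be passed. This part of the path has length $O(\mu)$.

Thus an $\eps$-path follows an initial segment of a $C_1\eps$-run, which gives (b). Statement (a) follows from the same construction, since every edge adds $\mu$ to the length and the flow at $q_*$ can last forever. To obtain (c), add a new initial vertex and divide each edge into three by vertices without flows.
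\end{proof}

\begin{proposition}\label{p:game}
Let a program verify $F$ with bounds $\Theta_k$. Then there are a polyhedral game and a rational vector $y_0$ such that $\Val(T,x,y_0)\to F(x)$ as $T\to\infty$ for all $x\in K$. If $\sup_k\Theta_k<\infty$, then there is $T_0$ such that $\Val(T,x,y_0)=F(x)$ for all $T\ge T_0$ and $x\in K$.
\end{proposition}

We describe the game and then consider the two players in turn. Take the flow graph from Lemma~\ref{l:graph}, and let $n_0$ be the number of its vertices. Let the vector $\zeta$ consist of $x$, $c$, $\mu$, the registers, a clock $\theta$, and one coordinate $\omega_q$ for each vertex $q$. The coordinates $\omega_q$ describe a mass $\mu$ that is carried from vertex to vertex. Put $M_0=c_+-c_-$.

We introduce \emph{modes} $j=1,\dots,J$. A mode has a polyhedron $R_j$ in the space of $\zeta$, and a polytope of velocities $D_j(u)$ for each $u=(u_1,u_2)\in\{0,1\}^2$. Coordinates that are not mentioned in the following list have velocity zero.
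\begin{itemize}
\item Mode I has the polyhedron $\{\theta\le1\}$ and the velocities $\dot\theta=1$, $\dot c\in[-M_0,0]$.
\item Mode II has the polyhedron $\{1\le\theta\le2\}$ and the velocity $\dot\theta=1$, $\dot\mu=\dot\omega_{q_0}=u_2$.
\item Each vertex $q$ with a flow gives a mode. Its polyhedron is defined by $\theta\ge2$, the conditions of $K_q$, $\omega_q\ge0$, and $\omega_{q'}=0$ for $q'\ne q$. Its velocity is $a_q(u_1)$.
\item Each edge $e=(q,q')$ gives a mode. Its polyhedron is defined by $\theta\ge2$, the conditions of $G_e$, $\omega_q,\omega_{q'}\ge0$, and the vanishing of all other $\omega$-coordinates. Its velocity is $\dot\omega_q=-1$, $\dot\omega_{q'}=1$.
\end{itemize}
Let $M\ge1$ bound all these velocities, and put $\rho_j(\zeta)=\dist(\zeta,R_j)$.

The position of the game is $z=(\zeta,p)$ with $p\in\R^J$. Initially $c=c_+$ and all coordinates other than $x$ and $c$ vanish; this defines $y_0$. The first player names $u$ and a set $S$ of \emph{permitted} modes. The second player then chooses a velocity from the convex hull $W_{S,u}$ of the vectors
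\[(a,0)\ \ (j\in S,\ a\in D_j(u)),\qquad(0,-e_j)\ \ (j\in S),\qquad(0,e_j)\ \ (j\notin S),\]
where $e_j$ are the basis vectors of $\R^J$. We say that he \emph{works} in mode $j$, \emph{withdraws a protest}, or \emph{protests}, respectively. Finally,
\[g(z)\triangleq c-L\pi(z),\qquad\pi(z)\triangleq\max_j\max\bigl\{-p_j,\ \min\{p_j,\rho_j(\zeta)\}\bigr\}\ge0.\]
Thus a protest is free exactly in the polyhedron of its mode. Here $L$ is an integer such that
\begin{equation}\label{L}
L\ge 20\max\{C_0,M_0\}\cdot\max\{C_0C_1,\,4n_0\}.
\end{equation}
By \eqref{split} these data define a polyhedral game. In view of \eqref{limit}, it suffices to study the step game.

\begin{lemma}\label{l:second}
In every step game the second player can ensure that $g\ge F(x)$ at all positions.
\end{lemma}

\begin{proof}
First suppose that all modes are permitted. He lowers $c$ to $F(x)$ in mode I and then works in mode II until $\theta=2$. At that moment $\omega_{q_0}=\mu\ge0$. If $\mu=0$, then $\zeta$ lies in the polyhedron of the mode of $q_*$, and he works in that mode forever. If $\mu>0$, he follows the $0$-path provided by \ref{V1} and Lemma~\ref{l:graph}(a), spending time $\mu$ on each edge to carry the mass along it. He changes the mode finitely often in finite time, and $\zeta$ always lies in the polyhedron of the current mode.

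In general he follows the same plan with interruptions. Let $j$ be the current mode. If $j\notin S$, he increases $p_j$. If $j\in S$ and $p_j>0$, he decreases $p_j$. If $j\in S$ and $p_j=0$, he works according to the plan. Within one step this gives a piecewise constant velocity with values in $W_{S,u}$, and he plays its mean. At all times $p_j\ge0$, $\rho_j=0$, and the other coordinates of $p$ vanish. Hence $\pi=0$ and $g=c\ge F(x)$.
\end{proof}

Now we turn to the first player. Fix $x\in K$ and $\eta>0$, and call a play \emph{bad} if $g>F(x)+\eta$ at all its positions. Put
\[\eps(\zeta)\triangleq\frac{c-F(x)}{L}.\]
Since $c$ never increases, in a bad play we have
\begin{equation}\label{bad}
\pi<\eps,\qquad\eta/L<\eps\le M_0/L.
\end{equation}
At each step the first player permits the modes
\begin{equation}\label{rule}
S=\{j:\sigma_j\le0\},\qquad\text{where }\ \sigma_j\triangleq\rho_j+\min\{p_j,2\eps\}-3\eps.
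\end{equation}
We write each reply, by a fixed rule, as a convex combination of works, withdrawals and protests, and we regard these as performed one after another. The total time given to work is the \emph{working time}.

\begin{lemma}\label{l:work}
Let $Mh\le\eta/L$. In a bad play under rule \eqref{rule}, work in mode $j$ takes place only within distance $5\eps$ of $R_j$, where $\eps$ is taken at the beginning of the step. Moreover, the working time $\tau$ satisfies $T\le C_2(1+\tau)$, where $C_2$ does not depend on $x$, $\eta$, $h$ and $T$.
\end{lemma}

\begin{proof}
By \eqref{bad}, $p_j>-\eps$. Hence $j\in S$ implies $\rho_j\le4\eps$. During a step $\zeta$ moves by at most $Mh\le\eps$, which proves the first claim. If $j\notin S$, then $\rho_j>\eps$, and \eqref{bad} gives $p_j<\eps$.

Consider the functions
\[\Psi_j\triangleq|\sigma_j|-\max\{p_j-2\eps,0\}.\]
In a given step, let us first change $p$ and then $\zeta$. If $j\in S$, then $p_j$ decreases and $\sigma_j$ stays nonpositive. So $\Psi_j$ grows at unit rate: through its second term while $p_j>2\eps$, and through its first term afterwards. If $j\notin S$, then $p_j$ increases but stays below $\eps+h\le2\eps$, and $\sigma_j>0$. Again $\Psi_j$ grows at unit rate. Thus the change of $p$ increases $\sum_j\Psi_j$ by the time not given to work.

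As a function of $\zeta$ with $x$ fixed, $\Psi_j$ has Lipschitz constant at most $1+7/L\le8$. Summing over the steps, we obtain
\[T-\tau\le\sum_j\bigl(\Psi_j^{\rm end}-\Psi_j^{\rm start}\bigr)+8JM\tau.\]
Here $\Psi_j^{\rm start}\ge0$, and $\Psi_j^{\rm end}\le\rho_j^{\rm end}+4\eps\le\rho_j^{\rm start}+M\tau+4M_0$. The numbers $\rho_j^{\rm start}$ are bounded for $x\in K$, and the second claim follows.
\end{proof}

\begin{lemma}\label{l:first}
For every $\eta>0$ there is $k_\eta$ with the following property. For all $x\in K$ and all sufficiently small $h$, the first player can choose $u$ so that every bad play under rule \eqref{rule} has working time
\[\tau\le C_3\bigl(1+\max_{k\le k_\eta}\Theta_k\bigr).\]
The constant $C_3$ does not depend on $x$, $\eta$, $h$ and $T$.
\end{lemma}

\begin{proof}
In this proof time means working time. By \eqref{L} and \eqref{bad}, $5\eps\le1/10$. So mode I is used only while $\theta\le1.1$, and the modes of vertices and edges only while $\theta\ge1.9$. Modes I and II together take time at most $3$.

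\emph{Choice of the mass.} The first player keeps $u_2=0$ until the first step that begins with $\theta\ge5/4$. From then on $c$ is constant. Put $\Gamma=c-F(x)\in(\eta,M_0]$ and $\eps'=5\Gamma/L$. Let $k\ge1$ be the least integer such that $\Delta=4^{-k}\le\Gamma/C_0$. Then
\[\Delta\ge\frac{\Gamma}{4\max\{C_0,M_0\}},\]
so $k$ is bounded by a number $k_\eta$. We assume $h<4^{-k_\eta}/2$. By \eqref{L},
\begin{equation}\label{small}
C_1\eps'\le\Delta/C_0,\qquad4n_0\eps'\le\Delta.
\end{equation}
He now plays $u_2=1$ until $\mu\ge\Delta$, and $u_2=0$ ever after. This gives $\Delta\le\mu\le2\Delta$, and it is completed while $\theta\le3/2+2h<1.9$. At this point the registers vanish and all the mass is at $q_0$. Later work in mode II changes only $\theta$, and we delete it from the time axis.

\emph{The motion follows an $\eps'$-path.} From now on $\sum_q\omega_q=\mu$, and $\omega_q\ge-\eps'$ for all $q$ by Lemma~\ref{l:work}. Call a vertex $q$ \emph{heavy} if $\omega_q>\eps'$. By the same lemma, a heavy vertex must be the vertex of the current mode or an endpoint of its edge.

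Suppose that at some moment $q$ is the only heavy vertex, as is the case for $q_0$ at the start. Until another vertex becomes heavy, $\omega_q\ge\mu-(n_0-1)\eps'>\eps'$. So the only modes in use are the flow at $q$ and the edges incident to $q$. By Lemma~\ref{l:graph}(c), the coordinate $\omega_{q'}$ of a neighbor $q'$ is changed by just one of these edges. It moves monotonically and stays in $[-\eps',\eps']$. Hence in this period the edges take a total time of at most $2n_0\eps'\le\mu$.

The period can end only when the mode of an outgoing edge $e=(q,q')$ makes $q'$ heavy. While $q$ and $q'$ are both heavy, no other mode can be used. So, unless the play ends, this mode continues until $\omega_q=\eps'$. By \eqref{small} this takes a time between $\mu/2$ and $2\mu$. Meanwhile the registers are constant and the point is within $\eps'$ of $G_e$. At the end $q'$ is the only heavy vertex, and the argument repeats.

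Thus the heavy vertices and the registers follow an $\eps'$-path. If its length is $\Lambda$, then $\tau\le3+3\Lambda+3\mu$.

\emph{Choice of $u_1$.} The passage of an edge takes longer than $h$, so a new step begins during it. At that step the first player knows the next vertex and the values with which the registers will enter it. He can therefore use the strategy from Lemma~\ref{l:graph}(b). Condition \ref{V2} applies by \eqref{small} and the choice of $k$ and $\mu$. Hence $\Lambda\le C_1(\Theta_k+\mu)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:game}]
Lemma~\ref{l:second} and \eqref{limit} give $\Val(T,x,y_0)\ge F(x)$ for all $T$. Suppose that
\[T>C_2\Bigl(1+C_3\bigl(1+\max_{k\le k_\eta}\Theta_k\bigr)\Bigr).\]
By Lemmas~\ref{l:work} and~\ref{l:first}, for small $h$ the first player has a strategy under which no play is bad. Therefore $\Val(T,x,y_0)\le F(x)+\eta$. This proves the convergence. If the numbers $\Theta_k$ are bounded, then one threshold for $T$ serves for all $\eta>0$, and we get equality.
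\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Let $F\in\LL$. Propositions~\ref{p:program} and~\ref{p:game} give a polyhedral game whose section equals $F$ for all $T\ge T_0$. Multiplying all velocities by an integer greater than $T_0$, we get equality for all $T\ge1$.

Conversely, the data of a polyhedral game belong to $\LL$ by Lemma~\ref{l:equiv}. Hence $\Val\in\LL$ by Theorem~\ref{t:closed}(a). The section $F$ is Lipschitz continuous, and
\[F(j/m)=\Val\bigl(1,j/m,\lfloor my_0\rfloor/m\bigr)+O(1/m).\]
A counter game computes $\lfloor my_0\rfloor$ in $O(m)$ steps. So $F\in\LL$ by Lemma~\ref{l:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:infinite}]
Propositions~\ref{p:program} and~\ref{p:game} show that (ii) implies (i).

Assume (i). The dynamics are invariant under translations, so each function $\Val(T,\cdot)$ has the Lipschitz constant of $g$. The same is then true for $F$. For a polyhedral game, the matrix $B$ in the proof of Theorem~\ref{t:closed}(a) is constant and rational. Lemma~\ref{l:order} with $\widetilde B=B$ therefore lets us compute $\Val(T,x,y_0)$ with any prescribed accuracy, uniformly in integer $T$ and rational $x$. Since $\Val$ is nonincreasing in $T$, the inequality $F(x)<c$ holds if and only if $\Val(T,x,y_0)<c$ for some integer $T$. This condition is recursively enumerable.
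\end{proof}

\end{document}
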